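# Sharp Asymptotic Limits on Error and Log-Sensitivity in Quantum Control with Bounded Mean Power and Detuning-Type Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off between error, duration, mean control power and log-sensitivity is determined, for long durations, in closed quantum systems with one static uncertain parameter whose structure matrix has two eigenvalues. The results cover every state transfer and, when the two multiplicities are equal, every gate, in any finite dimension. The least worst-case error over an uncertainty interval decays exponentially, at a rate given by elliptic integrals in which the task enters through one explicit number. Any slower decay is compatible with exponentially small log-sensitivity on the whole interval. Any faster decay of the nominal error forces the peak log-sensitivity to grow at least linearly in time. The cost of high-order robustness also follows: a qubit gate $V$ whose error vanishes to order $2n$ in the detuning needs duration $(4\sqrt{1-|V_{01}|/2}+o(1))\,n/\Omega$ at root-mean-square Rabi frequency $\Omega$. The lower bounds hold for arbitrary time-varying Hamiltonians. They are attained with full actuation, or with two transverse fields for a qubit, when peak amplitude is not limited.

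## I. Introduction

Classical feedback design is constrained by the identity $S(s)+T(s)=I$ and by Bode's sensitivity integral [1]. These laws hold for every admissible controller, so they tell the designer which specifications cannot be met. Quantum control is usually judged by the error at a read-out time, to which they do not apply.

O'Neil, Schirmer, Langbein, Weidner and Jonckheere [2] studied the log-sensitivity of the error in the time domain. For time-invariant systems they showed how it diverges as the error vanishes. They left open both a guaranteed bound comparable to the classical laws and the treatment of time-varying controls. Later work certifies margins for a given controller [3] or bounds the infidelity from above [4].

Arbitrarily robust controls exist under controllability assumptions [5], but their least cost is known mainly at low order or numerically. Low-order optimal qubit pulses are found in [6], [7], [8], and [6] observes that the duration grows about linearly with the order. Speed limits for first-order cancellation are proved in [9], with exact values for several error classes in [10]. The error attainable over a band of detunings is mapped numerically in [11], [12]. Inverse scattering gives the energy of a qubit pulse from its scattering data [13], [14], [15], and polynomial factorization describes sequences of ideal pulses [16], [17]. To our knowledge, neither the optimal error exponent nor the optimal cost per order of robustness has been determined under a power constraint.

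In this paper we find both, for closed systems whose uncertainty structure has two eigenvalues, of equal multiplicity in the case of gates. This includes the detuning of one qubit in a register and any Pauli string. For state transfer it also includes the bias of one site in a spin network. We constrain the mean power, and we assume full actuation when constructing controls. The optimal exponent turns out to be the threshold at which the divergence found in [2] becomes unavoidable somewhere in the uncertainty interval.

The classical trace formula only constrains transfers from one eigenspace of the structure matrix to the other. The main new tools are a weighted Bode inequality that adapts to any task, and a synthesis that meets it.

Section II fixes the model. Section III gives the main results. Sections IV and V apply them to gates and spin chains. The Appendix proves the three propositions on which the results rest.

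## II. Preliminaries

Let $\xi=\xi_0+x$ be an uncertain parameter with nominal value $\xi_0$. The propagator on $\mathbb C^N$ obeys

$$
i\,\partial_tU(t,x)=\big(H(t)+xS\big)U(t,x),\qquad U(0,x)=I,\qquad 0\le t\le T. \tag{1}
$$

The nominal Hamiltonian $H$ is Hermitian, square integrable and independent of $x$. It contains the drift and the controls. After rescaling $\xi$ and discarding a global phase, a structure matrix with two eigenvalues has the form

$$
S=\tfrac12(P-Q),\qquad Q=I-P,
$$

where $P$ is an orthogonal projection of rank $p$, with $1\le p\le N-1$. The *energy* of $H$ is

$$
E=4\int_0^T v(t)^2\,dt,\qquad v(t)=\|QH(t)P\|_F .
$$

We say that $H$ has *budget* $\Omega$ if $E\le\Omega^2T$. For a qubit with $S=\sigma_z/2$ and $H=\frac12u\cdot\sigma$, we have $E=\int(u_x^2+u_y^2)\,dt$. Terms that commute with $S$ are not charged.

We consider two tasks, each with an error $\varepsilon$, a cost factor $\chi$ and a time scale $\tau$. For a *transfer* between unit vectors,

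$$
\varepsilon(x)=1-|\langle\psi_{\rm OUT}|U(T,x)|\psi_{\rm IN}\rangle|^2,\qquad \chi=1-\big|\langle S\rangle_{\rm IN}+\langle S\rangle_{\rm OUT}\big|,\qquad \tau=T. \tag{2}
$$

We exclude the case $\chi=0$, in which both states lie in one eigenspace of $S$ and no energy is needed. For a *gate* $V$ we always assume $N=2p$, and set

$$
\varepsilon(x)=1-\frac{|\operatorname{Tr}V^\dagger U(T,x)|^2}{N^2},\qquad \chi=p-\tfrac12\|QVP\|_1,\qquad \tau=T/2, \tag{3}
$$

where $\|\cdot\|_1$ is the trace norm. The log-sensitivity of [2] is $s(\xi,T)=\xi\,\varepsilon'(x)/\varepsilon(x)$. A control has *order* $n$ if $\varepsilon(x)=O(x^{2n})$ as $x\to0$. This is called order $n-1$ in [6], [8].

Let $\mathcal F_\tau$ be the set of entire functions of exponential type at most $\tau$ with values in $[0,1]$ on $\mathbb R$. Every error belongs to $\mathcal F_T$, since $U(T,\cdot)$ has type at most $T/2$. Write

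$$
\mathcal B(f)=\int_{\mathbb R}\log\frac1{f(x)}\,dx .
$$

We use standard facts on entire functions [18], potential theory [19] and principal angles [20]. The *Poisson inequality* is the fact that a nonnegative superharmonic function on a closed half-plane dominates the Poisson integral of its boundary values. Throughout, $z=x+iy$, and $\mathrm{sv}_k$ is the $k$-th largest singular value. Constants $c,C>0$ do not depend on $T$ or $H$.

The optimal error profile is described by a comb function, a classical tool in extremal problems [21]. For $\omega>0$ and $\delta\ge0$, put $\kappa=\sqrt{\delta^2+\omega^2}$ and

$$
\Theta(z)=\int_\kappa^z\sqrt{1-\frac{\omega^2}{\zeta^2-\delta^2}}\;d\zeta,\qquad h(z)=\operatorname{Im}\Theta(z)\qquad(y>0),
$$

with the principal root. Extend $h$ to $\mathbb R$ by its limits and to $y<0$ by $h(\bar z)=h(z)$.

The boundary values of $\Theta'$ are imaginary on the gaps $\delta<|x|<\kappa$ and positive on the remaining intervals. Hence $h$ is even, subharmonic, harmonic across the gaps, nondecreasing on $[0,\infty)$, and zero for real $|x|\ge\kappa$. If $\delta=0$, then $h-\omega\log|z|$ is harmonic near $0$. If $\delta>0$, then $h$ is continuous and equals $-R(\omega,\delta)$ on $[-\delta,\delta]$, where

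$$
R(\omega,\delta)=\int_\delta^\kappa\sqrt{\frac{\kappa^2-x^2}{x^2-\delta^2}}\,dx=\int_0^{\pi/2}\frac{\omega^2\cos^2\phi\;d\phi}{\sqrt{\delta^2+\omega^2\sin^2\phi}}=\kappa\Big[\mathbf K\Big(\frac\omega\kappa\Big)-\mathbf E\Big(\frac\omega\kappa\Big)\Big]. \tag{4}
$$

Here $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals as functions of the modulus. The function $R$ increases continuously and strictly from $0$ to $\infty$ with $\omega$.

At infinity, $\Theta(z)=z+c_1+\omega^2/(2z)+O(z^{-3})$ with $c_1$ real. Thus $g=y-h$ tends to zero at infinity and has at worst a logarithmic boundary singularity. It is therefore the Poisson integral of $-h$. The coefficient of $1/z$ gives

$$
\int_{\mathbb R}-h(x)\,dx=\int_{\mathbb R}g(x+iy)\,dx=\frac{\pi\omega^2}2,\qquad 0\le g\le\frac{\omega^2}{2y}\qquad(y>0). \tag{5}
$$

Call a scalar or matrix function $F$ *$(\omega,\delta,\tau)$-small* in either of two cases:

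- $\delta>0$ and $\|F\|\le e^{-\tau R(\omega,\delta)}$ on $[-\delta,\delta]$;
- $\delta=0$ and $F$ vanishes at $0$ to order at least $\tau\omega$.

**Lemma 1.** *If $F$ is entire of type at most $\tau$, bounded by $1$ on $\mathbb R$, and $(\omega,\delta,\tau)$-small, then $\|F\|\le e^{\tau h}$ on $\mathbb C$.*

*Proof.* Remove from $\mathbb C$ the real rays $|x|\ge\kappa$ and, if $\delta>0$, the interval $[-\delta,\delta]$. On what remains, $\log\|F\|-\tau h$ is subharmonic. It is bounded above because $\|F(z)\|\le e^{\tau|y|}$, and its boundary values are nonpositive. The extended maximum principle gives the claim. ∎

## III. Limits on the Error and Its Log-Sensitivity

The following three propositions are proved in the Appendix. The first bounds the energy from below. The second turns an error profile into a control, and the third supplies nearly optimal profiles.

**Proposition 1.** *Fix a task, $\omega>0$ and $\delta\ge0$. Any sequence of Hamiltonians with $T\to\infty$ and $(\omega,\delta,\tau)$-small errors has $\liminf E/T\ge\chi\omega^2$.*

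**Proposition 2.** *For every task, every $T$, and every $f\in\mathcal F_\tau$ with $\mathcal B(f)<\infty$, some Hamiltonian satisfies*

$$
\varepsilon\le4f\ \text{ on }\mathbb R,\qquad E\le\frac{2\chi T}{\pi\tau}\,\mathcal B(f).
$$

*For a transfer from $\operatorname{ran}P$ to $\operatorname{ran}Q$ one can have $\varepsilon=f$. For $N=2$, two transverse fields suffice, in the presence of any constant drift along $S$.*

**Proposition 3.** *Fix $\omega>0$ and $\delta\ge0$. As $\tau\to\infty$, there are $f\in\mathcal F_\tau$ with $\mathcal B(f)\le\pi\omega^2\tau/2+o(\tau)$ that are $(\omega,\delta,\tau-o(\tau))$-small.*

We begin with the direct analogue of Bode's integral. For $N=2$, its inequality is a consequence of the Zakharov–Shabat trace formula, and its converse is a finite-duration form of minimum-energy pulse design [13]–[16].

**Theorem 1.** *Consider a transfer from $\operatorname{ran}P$ to $\operatorname{ran}Q$. A function $\varepsilon$ is the error of some Hamiltonian of duration $T$ and energy at most $E$ if and only if*

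$$
\varepsilon\in\mathcal F_T\qquad\text{and}\qquad\mathcal B(\varepsilon)\le\pi E/2 .
$$

*Moreover, $\mathcal B(\varepsilon)$ is the area under the log-sensitivity, in the sense that*

$$
\mathcal B(\varepsilon)=\lim_{L\to\infty}\ \mathrm{p.v.}\!\int_{-L}^{L}s(\xi_0+x,T)\Big(1-\frac{|x|}L\Big)dx. \tag{6}
$$

*Proof.* Let $X_{11}(z)$ be the compression of $e^{izT/2}U(T,z)$ to $\operatorname{ran}P$. By Appendix A, it is a contraction for $y\ge0$, and

$$
\limsup_{y\to\infty}\,-y\log|\det X_{11}(iy)|\le E/4 .
$$

On the real axis, $|\det X_{11}|^2\le\|X_{11}\psi_{\rm IN}\|^2\le\varepsilon$. Apply the Poisson inequality to $-\log|\det X_{11}|$ at $iy$, multiply by $y$, and let $y\to\infty$. Fatou's lemma gives $\mathcal B(\varepsilon)\le\pi E/2$. The converse is Proposition 2. Integration by parts and dominated convergence give (6). ∎

**Corollary 1.** *For such a transfer with budget $\Omega$, and for all $T,\delta>0$,*

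$$
\max_{|x|\le\delta}\varepsilon(x)\ge e^{-TR(\Omega,\delta)} .
$$

*If the control has order $n$, then $\Omega T\ge2n$.*

*Proof.* If $\varepsilon$ is $(\omega,\delta,T)$-small for some $\delta\ge0$, Lemma 1 and (5) give $\mathcal B(\varepsilon)\ge\pi\omega^2T/2$. Theorem 1 then gives $\omega\le\Omega$. ∎

For other tasks, $\mathcal B(\varepsilon)$ is in general infinite. The next two theorems show that a sharp law holds nonetheless. The infima range over all Hamiltonians in (1).

**Theorem 2.** *Fix a transfer, or a gate with $N=2p$, and fix $\Omega,\delta>0$. Let $\varepsilon^\star(T)$ be the infimum of $\max_{|x|\le\delta}\varepsilon(x)$ over Hamiltonians of duration $T$ and budget $\Omega$. Then*

$$
\lim_{T\to\infty}\frac1T\log\frac1{\varepsilon^\star(T)}=r^\star:=\begin{cases}R(\Omega/\sqrt\chi,\delta)&\text{for a transfer},\\[2pt] \tfrac12R(\Omega/\sqrt\chi,\delta)&\text{for a gate}.\end{cases}
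$$

*Proof.* Let $\omega<\Omega/\sqrt\chi$. Propositions 2 and 3 give Hamiltonians with $E\le\chi\omega^2T+o(T)$ and $\varepsilon\le e^{-\tau R(\omega,\delta)+o(T)}$ on $[-\delta,\delta]$. They meet the budget for large $T$.

If $\omega>\Omega/\sqrt\chi$, Proposition 1 gives $\varepsilon^\star(T)\ge e^{-\tau R(\omega,\delta)}$ for large $T$. Now let $\omega\to\Omega/\sqrt\chi$ from both sides. ∎

**Theorem 3.** *Fix a transfer, or a gate with $N=2p$. Let $T_n$ be the infimum of the durations of controls of order $n$ and budget $\Omega$. Then*

$$
\lim_{n\to\infty}\frac{\Omega T_n}{n}=\begin{cases}2\sqrt{1-|\langle S\rangle_{\rm IN}+\langle S\rangle_{\rm OUT}|}&\text{for a transfer},\\[2pt] 4\sqrt{p-\frac12\|QVP\|_1}&\text{for a gate}.\end{cases}
$$

*Proof.* Replacing $H(t)$ by $\lambda H(\lambda t)$ preserves the order and the product $ET$. Hence $(\Omega T_n)^2$ is the infimum of $ET$ over controls of order $n$.

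Rescale any such control so that $\tau=2n$. Its error is $(1,0,\tau)$-small, so Proposition 1 gives $ET\ge(\chi-o(1))T^2$. Conversely, Propositions 2 and 3 with $\omega=1$ and $\delta=0$ give controls of order $n$ with $\tau=2n+o(n)$ and $ET\le(\chi+o(1))T^2$. Finally, $T=\tau$ for a transfer and $T=2\tau$ for a gate. ∎

We can now say when a small error forces a large log-sensitivity. The control may be redesigned for each $T$.

**Theorem 4.** *In the setting of Theorem 2, assume $\xi_0>\delta$.*

1. *If $0<r<r^\star$, there are Hamiltonians of budget $\Omega$ such that, uniformly for $|x|\le\delta$ as $T\to\infty$,*
$$
\varepsilon(x)=(1+o(1))\,e^{-rT},\qquad|s(\xi_0+x,T)|\le e^{-cT}.
$$
2. *If $r>r^\star$, any Hamiltonians of budget $\Omega$ with $\varepsilon(0)\le e^{-rT}$ satisfy*
$$
\liminf_{T\to\infty}\frac1T\sup_{|x|\le\delta}|s(\xi_0+x,T)|\ \ge\ \frac{r-r^\star}{\log\big(\xi_0/(\xi_0-\delta)\big)} .
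$$

*Proof.* For part 2, Theorem 2 provides a point of the interval where $\varepsilon\ge e^{-r^\star T-o(T)}$. If $\varepsilon$ has a zero in the interval, then $s$ is unbounded there. Otherwise, integrate $d\log\varepsilon=s\,d\log\xi$ from $\xi_0$ to that point.

For part 1, put $\varepsilon_0=e^{-rT}$ and fix $r_1\in(r,r^\star)$. Choose a displaced target whose error relative to the true target is exactly $\varepsilon_0$. Its cost factor tends to $\chi$. Proposition 2 holds for all targets with the same $f$. So the construction in Theorem 2 reaches the displaced target, within the budget, with error at most $e^{-r_1T}$ on the interval.

The square root of the error is the trace distance between pure states. For gates, these states are the matrices $U/\sqrt N$ regarded as unit vectors. The triangle inequality gives $|\sqrt\varepsilon-\sqrt{\varepsilon_0}|\le e^{-r_1T/2}$. Hence $|\varepsilon-\varepsilon_0|\le e^{-r_2T}$ on the interval, for some $r_2>r$ and all large $T$.

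Choose $\omega$ with $R(\omega,\delta)=r_2$, and apply Lemma 1 to $\varepsilon-\varepsilon_0$, which has type at most $T$. Since $h$ is continuous, $|\varepsilon-\varepsilon_0|\le e^{-r_3T}$ on a fixed complex neighborhood of the interval, for some $r_3>r$. Cauchy's estimate gives $|\varepsilon'|\le Ce^{-r_3T}$, and the claim follows. ∎

**Remark 1.** As $\omega/\delta\to0$, (4) gives $R\sim\pi\omega^2/(4\delta)$. This is the Landau–Zener exponent of a linear sweep across the band. As $\delta/\omega\to0$, it gives $R=\omega\,(\log(4\omega/\delta)-1+o(1))$.

A peak bound $2v(t)\le\Omega$ implies the budget $\Omega$, so every lower bound above applies to peak-limited controls. For most gates, Appendix B gives more.

**Corollary 2.** *Let $N=2p$, and let $PVP$ be invertible on $\operatorname{ran}P$. Controls of order $n$ for $V$ with $2v(t)\le\Omega$ for all $t$ have $\Omega T\ge(4\sqrt p-o(1))\,n$.*

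## IV. Closed Quantum System Example – Robust Gates

### A. System Description and Problem Formulation

Consider a qubit with uncertain detuning, $S=\sigma_z/2$, driven by two transverse fields. Then $\|QVP\|_1=|V_{01}|$. We also consider two fully actuated qubits, one of which has an uncertain detuning, so that $p=2$.

### B. Cost of Robustness

Table I evaluates Theorem 3. At high order, the identity is among the most expensive qubit gates, and NOT is faster by a factor $\sqrt2$. By Corollary 2, the intermediate saving for the Hadamard gate cannot be obtained under the peak bound $2v(t)\le\Omega$.

**Table I.** Cost factor and asymptotic duration per order.

| Task | $\chi$ | $\lim\Omega T_n/n$ |
|---|---|---|
| Pole to equator of the Bloch sphere | $1/2$ | $\sqrt2$ |
| Inversion, or equator to equator | $1$ | $2$ |
| NOT gate | $1/2$ | $2\sqrt2$ |
| Hadamard gate | $1-2^{-3/2}$ | $3.216\ldots$ |
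| Identity or $Z$ gate | $1$ | $4$ |
| CNOT, target qubit detuned | $3/2$ | $2\sqrt6$ |
| CNOT, control qubit detuned | $2$ | $4\sqrt2$ |

For comparison, the peak-limited pulses computed in [8] for $n=1,\dots,5$ lengthen on average by $4.3/\Omega$ per order for $Z$, and by $4.5/\Omega$ for Hadamard and NOT. These orders are too low to test an asymptotic statement.

## V. Closed Quantum System Example – State Transfer

### A. System Description and Problem Formulation

Consider a single excitation moving from spin $1$ to spin $N$ of a chain, with an uncertain bias on spin $1$. Then $P=|1\rangle\langle1|$ and $E=4\int|J_1|^2dt$, where $J_1$ is the first coupling. All other couplings and all biases may vary arbitrarily in time.

### B. Log-Sensitivity of the Error

For constant $J_1>0$, Theorem 1 bounds the area under the log-sensitivity by $2\pi J_1^2T$. Corollary 1 shows that the worst-case error is at least $e^{-TR(2J_1,\delta)}$ and that the order is at most $J_1T$. Adding spins or controls further along the chain cannot overcome these bounds.

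The two-spin example of [2] has an uncertain coupling instead. With $\xi=2J_1$ and $S=\sigma_x/2$, both end states have $\langle S\rangle=0$, so $\chi=1$. With the static Hamiltonian of [2], the log-sensitivity is infinite at each time of perfect transfer. Suppose now that the bias difference and the imaginary part of the coupling are controlled with budget $\Omega$. By Theorem 4, every error rate below $R(\Omega,\delta)$ is compatible with vanishing log-sensitivity on the interval, and no higher rate is. For $\Omega=\delta$, the threshold is about $0.712\,\delta$.

## VI. Discussion and Conclusions

For two-eigenvalue uncertainty in closed quantum systems, the time-domain constraint sought in [2] exists and is asymptotically sharp. Energy bounds a Bode integral over the uncertain parameter. Duration bounds the exponential type of the error, and so limits how tightly that integral can be concentrated on the uncertainty interval. Together they determine the rate $r^\star$ beyond which performance must be paid for with log-sensitivity.

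The controls constructed here are square integrable, and their peaks are not bounded uniformly by our argument. Whether Corollary 2 is sharp under a peak constraint remains open. So do the constants for gates with unequal multiplicities, for structure matrices with more eigenvalues, and for restricted actuation in dimension greater than two.

## Appendix

### A. The Propagator at Complex Parameter Values

Put $X(z)=e^{izT/2}U(T,z)$. It is the propagator of the generator $-iH+izQ$, whose Hermitian part is $-yQ$. For $y\ge0$, its singular values therefore lie in $[e^{-Ty},1]$ and have product $e^{-(N-p)Ty}$. It follows that $\mathrm{sv}_{p+1}^{\,p+1}\le e^{-Ty}$ and $\mathrm{sv}_p^{\,N-p+1}\ge e^{-(N-p)Ty}$. Hence

$$
\mathrm{sv}_{p+1}(X)\le e^{-Ty/N},\qquad e^{-Ty}/\mathrm{sv}_p(X)\le e^{-Ty/N}. \tag{7}
$$

Use blocks for $\operatorname{ran}P\oplus\operatorname{ran}Q$. When $X_{11}$ is invertible, write

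$$
X=\begin{bmatrix}I&0\\Z&I\end{bmatrix}\begin{bmatrix}X_{11}&0\\0&W\end{bmatrix}\begin{bmatrix}I&Z'\\0&I\end{bmatrix}. \tag{8}
$$

**Lemma 2.** *At $z=iy$ with $y>E$, the block $X_{11}$ is invertible, and*

$$
-\log|\det X_{11}|\le\Big(1+\frac E{2y}\Big)\frac E{4y},\qquad\int_E^\infty\big(\|Z\|_F^2+\|Z'\|_F^2\big)\,dy\le2\pi E .
$$

*Proof.* As functions of time,

$$
\dot Z=-iH_{21}-yZ-iH_{22}Z+iZH_{11}+iZH_{12}Z,\qquad\dot X_{11}=-i(H_{11}+H_{12}Z)X_{11}.
$$

The Hermitian diagonal blocks do not change $\varrho=\|Z\|_F$ or $|\det X_{11}|$. So

$$
\dot\varrho\le-y\varrho+(1+\varrho^2)v,\qquad\frac d{dt}\log|\det X_{11}|\ge-v\varrho . \tag{9}
$$

While $\varrho\le1$, we have

$$
\varrho(t)\le2\int_0^te^{-y(t-t')}v(t')\,dt'\le\sqrt{E/(2y)}<1 .
$$

Thus $Z$ exists and obeys this bound on all of $[0,T]$. Young's inequality now gives $\|\varrho\|_{L^2}\le(1+E/(2y))\|v\|_{L^2}/y$. With (9) and $\|v\|_{L^2}^2=E/4$, this proves the first estimate.

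The transpose of $X$ is the propagator for $H(T-t)^{\mathsf T}$, so $\|Z'\|_F\le2\int_0^Te^{-yt}v(t)\,dt$. By Hilbert's inequality, the Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$. This gives the second estimate. ∎

### B. Lower Bound on the Energy

A *test function* is a function on $N\times N$ matrices of the form

$$
\Psi(M)=\prod_k|\mu_k(M)|^{\alpha_k},\qquad\alpha_k>0,\quad\sum_k\alpha_k=1,
$$

where each $\mu_k$ is a linear combination of $p\times p$ minors. We require that $\Psi(P)=1$ and that $\Psi\le1$ on contractions of rank at most $p$. Factors with exponent zero are omitted below. Theorem 1 used the test function $|\det M_{11}|$.

**Lemma 3 (weighted Bode inequality).** *Fix a test function and $y_0>0$. If $T\to\infty$ and $E=O(T)$, then*

$$
\int_{-\sqrt T}^{\sqrt T}-\log\Psi\big(X(x+iy_0)\big)\,dx\le\frac{\pi E}4+o(T).
$$

*Proof.* The function $\Psi$ is Hölder continuous on bounded sets. Truncating $X$ to rank $p$ and using (7) gives $\Psi(X)\le1+\eta$ for $y\ge y_0$, where $\eta=Ce^{-cT}$. Thus

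$$
\Lambda(z)=\log(1+\eta)-\log\Psi(X(z))
$$

is nonnegative and superharmonic there. By Lemma 2, some $y\in[T^2,T^3]$ satisfies

$$
y\big(\|Z(iy)\|_F^2+\|Z'(iy)\|_F^2\big)\le2\pi E/\log T. \tag{10}
$$

At this point $Z$ and $Z'$ tend to $0$, and all singular values of $X_{11}$ tend to $1$. The middle factor in (8) has $p+1$ singular values at least $\min\{\mathrm{sv}_p(X_{11}),\|W\|\}$. So (7) gives $\|W\|\le2e^{-Ty/N}$ for large $T$. Consequently,

$$
\Psi(X(iy))=|\det X_{11}|\,\Phi(Z,Z')+O(e^{-cTy}),\qquad\Phi(Z,Z')=\Psi\left(\begin{bmatrix}I\\Z\end{bmatrix}\begin{bmatrix}I&Z'\end{bmatrix}\right).
$$

The function $\Phi$ is smooth near $0$, because no $\mu_k(P)$ vanishes. Also $\Phi(0)=1$, and homogeneity gives

$$
\Phi\le(1+\|Z\|^2)^{p/2}(1+\|Z'\|^2)^{p/2}.
$$

Its differential at $0$ therefore vanishes, so $\log\Phi=O(\|Z\|^2+\|Z'\|^2)$. Lemma 2 and (10) now give $y\Lambda(iy)\le E/4+o(T)$.

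Finally, apply the Poisson inequality above the line $\operatorname{Im}z=y_0$. For $|x|\le\sqrt T$, the kernel at $iy$ is $(1+o(1))/(\pi y)$. ∎

To prove Proposition 1, we may pass to a subsequence with $E=O(T)$. Fix $y_0\ge N\omega$. On the line $y=y_0$, (5) gives

$$
e^{-\tau y_0}\le e^{-Ty_0/N}\le e^{-NTg}. \tag{11}
$$

For each task we will find a test function such that, on this line,

$$
-\log\Psi(X)\ge\tfrac12\chi Tg-C. \tag{12}
$$

Integrating (12), and using (5) and Lemma 3, gives $\pi\chi\omega^2T/4\le\pi E/4+o(T)$. This is Proposition 1.

**Transfers.** For a unit vector $\psi$, let $\Pi_\psi$ be the orthogonal projection of $\wedge^p\mathbb C^N$ onto $\psi\wedge(\wedge^{p-1}\mathbb C^N)$. Let $\varphi$ be a unit vector spanning $\wedge^p\operatorname{ran}P$. Then $\|\Pi_\psi\varphi\|^2=\langle\psi|P|\psi\rangle$. Write

$$
\varphi=\sqrt{a_1}\,\varphi_1+\sqrt{a_2}\,\varphi_2=\sqrt{b_1}\,\varphi_1'+\sqrt{b_2}\,\varphi_2' .
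$$

Here $\varphi_1,\varphi_2$ are unit vectors in the range and kernel of $\Pi_{\psi_{\rm IN}}$, and $\varphi_1',\varphi_2'$ are chosen likewise for $\psi_{\rm OUT}$. Thus $a_1=\frac12+\langle S\rangle_{\rm IN}$ and $b_1=\frac12+\langle S\rangle_{\rm OUT}$. Define

$$
m_{jk}(M)=\langle\varphi_j'|\wedge^pM|\varphi_k\rangle,\qquad\alpha_{jk}=b_ja_k,\qquad\Psi=\prod_{j,k}\big|m_{jk}/\sqrt{\alpha_{jk}}\big|^{\alpha_{jk}} .
$$

Then $\Psi(P)=1$. The arithmetic–geometric mean inequality gives $\Psi^2\le\sum|m_{jk}|^2\le\|\wedge^pM\|_F^2$. This is at most $1$ for a contraction of rank at most $p$, so $\Psi$ is a test function.

For real $x$, put $\psi=U(T,x)\psi_{\rm IN}$. The difference of the projections onto $\psi$ and $\psi_{\rm OUT}$ has eigenvalues $\sqrt\varepsilon,-\sqrt\varepsilon,0,\dots,0$. The eigenvalues of $\Pi_\psi-\Pi_{\psi_{\rm OUT}}$ are sums of $p$ entries of this list, so its norm is at most $\sqrt\varepsilon$. Since $(\wedge^pU)\Pi_{\psi_{\rm IN}}=\Pi_\psi(\wedge^pU)$, Lemma 1 gives

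$$
|m_{12}(X)|,\ |m_{21}(X)|\le\sqrt\varepsilon\le e^{Th/2}\quad\text{on }\mathbb R .
$$

All $m_{jk}(X)$ are analytic and bounded by $1$ in the upper half-plane. By the Poisson inequality, $|m_{12}|,|m_{21}|\le e^{-Tg/2}$ there.

The matrix $(m_{jk})$ is a compression of $\wedge^pX$, so its determinant has modulus at most $\mathrm{sv}_2(\wedge^pX)\le\mathrm{sv}_{p+1}(X)$. By (7) and (11), $|m_{11}m_{22}|\le2e^{-Tg}$ on $y=y_0$. Hence

$$
-\log\Psi(X)\ge\big(\alpha_{12}+\alpha_{21}+2\min\{\alpha_{11},\alpha_{22}\}\big)\,\tfrac12Tg-C .
$$

The bracket equals $1-|a_1+b_1-1|=\chi$. This proves (12).

**Gates: the test function.** Let $\nu_1\ge\dots\ge\nu_p$ be the singular values of $QVP$. They are the sines of the principal angles between $\operatorname{ran}V^\dagger P$ and $\operatorname{ran}P$. Since $N=2p$, the space splits into $p$ orthogonal planes, each containing one pair of principal vectors. Choose an orthonormal basis $l_j,l_j'$ of the $j$-th plane in which that pair is, respectively,

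$$
\cos\beta_j\,l_j+\sin\beta_j\,l_j',\qquad\sin\beta_j\,l_j+\cos\beta_j\,l_j',\qquad\cos2\beta_j=\nu_j .
$$

For $0\le k\le p$, put $L_k=[l_1\cdots l_k]$ and $L_k'=[l_1'\cdots l_k']$. Let $\mu_k(M)$ be the coefficient of $\lambda^k$ in

$$
\operatorname{Tr}\wedge^p\big((I+\lambda L_k'L_k^\dagger)M\big).
$$

It is linear in $\wedge^pM$.

Suppose $M=A\Sigma B^\dagger$, where $A,B$ are $N\times p$ isometries and $\Sigma\ge0$ is diagonal. Let $\vartheta_1\ge\dots\ge\vartheta_p$ be the principal angles between $\operatorname{ran}A$ and $\operatorname{ran}B$. If $B^\dagger A$ is invertible, Sylvester's determinant identity gives

$$
\mu_k(M)=\det\Sigma\,\det(B^\dagger A)\,\det(L_k^\dagger\Pi L_k'),\qquad\Pi=A(B^\dagger A)^{-1}B^\dagger .
$$

Because $L_k^\dagger L_k'=0$, we may replace $\Pi$ by $\Pi-I/2$. In a basis chosen as above for $\operatorname{ran}A$ and $\operatorname{ran}B$,

$$
\Pi-\frac I2=\bigoplus_{j=1}^p\frac1{2\cos\vartheta_j}\begin{bmatrix}0&1+\sin\vartheta_j\\1-\sin\vartheta_j&0\end{bmatrix}.
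$$

The determinant of a $k\times k$ compression is bounded by the product of the $k$ largest singular values. Therefore

$$
|\mu_k(M)|\le\det\Sigma\ \prod_{j\le k}\frac{1+\sin\vartheta_j}2\ \prod_{j>k}\cos\vartheta_j, \tag{13}
$$

with equality at $M=V^\dagger P$ by the choice of $l_j,l_j'$. Both statements extend to singular $B^\dagger A$ by continuity in the angles.

Set $\nu_0=1$, $\nu_{p+1}=0$ and $\alpha_k=\nu_k-\nu_{k+1}$. For contractions of rank at most $p$, (13) gives

$$
\prod_{k=0}^p|\mu_k(M)|^{\alpha_k}\le\prod_{j=1}^p2^{-\nu_j}(1+\sin\vartheta_j)^{(1+\nu_j)/2}(1-\sin\vartheta_j)^{(1-\nu_j)/2},
$$

where $0^0=1$. The $j$-th factor attains its positive maximum at $\sin\vartheta_j=\nu_j$. Hence

$$
\Psi(M)=\prod_k\big|\mu_k(V^\dagger M)/\mu_k(V^\dagger P)\big|^{\alpha_k}
$$

is a test function.

**Gates: the estimate.** Since $\operatorname{Tr}S=0$, there is a constant phase $\zeta$ such that $G(z)=\zeta V^\dagger U(T,z)$ has determinant $1$. For real $x$, the matrix $G(x)$ lies within $C\sqrt{\varepsilon(x)}$ of a scalar unitary. Taking determinants shows that the scalar can be chosen to be an $N$-th root of unity.

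For large $T$, this root is constant on $[-\delta,\delta]$ by continuity, or near $0$ if $\delta=0$. Absorb it into $\zeta$. Then $\|G-I\|^2\le C\varepsilon$ on that set.

The entire function $F=G+G^{-1}-2I$ has type at most $\tau=T/2$. On $\mathbb R$, unitarity gives $\|F\|=\|G-I\|^2\le4$. By Lemma 1, $\|F\|\le Ce^{\tau h}$ on $\mathbb C$, and so $\|G-I\|\le Ce^{\tau h/2}$ on $\mathbb R$.

Put $Y=e^{i\tau z}G=\zeta V^\dagger X$ and $\tilde Y=e^{i\tau z}G^{-1}$. Apply the Poisson inequality to the bounded analytic function $e^{i\tau z}(G-I)$, and use (11). Together with the bound on $F$, this gives

$$
\|Y\|\le Ce^{-\tau g/2},\qquad\|Y+\tilde Y\|\le Ce^{-\tau g}\qquad(y=y_0).
$$

Let $A\Sigma B^\dagger=AA^\dagger Y$ be the rank-$p$ truncation of $Y$. From $YB=A\Sigma$ we get $\tilde YA=e^{iTz}B\Sigma^{-1}$. So (7) and (11) give

$$
\|\Sigma B^\dagger A\|\le\|YA\|\le\|Y+\tilde Y\|+e^{-Ty_0/N}\le Ce^{-\tau g}.
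$$

The last product in (13) equals $\|\wedge^{p-k}(B^\dagger A)\|$, and

$$
\det\Sigma\;\|\wedge^{p-k}(B^\dagger A)\|\le\det\Sigma\;\|\wedge^{p-k}\Sigma^{-1}\|\,\|\Sigma B^\dagger A\|^{p-k}\le\|\Sigma\|^k\,\|\Sigma B^\dagger A\|^{p-k}.
$$

Truncation changes $\mu_k$ by $O(e^{-Ty_0/N})$, which (11) absorbs. Thus

$$
|\mu_k(V^\dagger X)|\le Ce^{-(p-k/2)\tau g}\qquad(y=y_0). \tag{14}
$$

Since $\sum_k\alpha_k(p-k/2)=p-\frac12\sum_j\nu_j=\chi$, this proves (12) and completes the proof of Proposition 1. ∎

*Proof of Corollary 2.* Rescale to $T=4n$, and take $\omega=1$ and $\delta=0$. We may assume that the rescaled peak bound $\Omega$ stays bounded, so that $E=O(T)$.

The inequalities (9) hold at every $z=x+iy$, because $x$ only adds a block-diagonal Hermitian term. For a large fixed $y_0$, they give $\|Z\|,\|Z'\|\le\Omega/y_0$ and $|\det X_{11}|\ge e^{-\Omega^2T/y_0}$ on the whole line $y=y_0$. This lower bound is much larger than $e^{-Ty_0/N}$, so (7) and (8) give $\|W\|\le Ce^{-Ty_0/N}$. Hence

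$$
\mu_0(V^\dagger X)=\det X_{11}\,\big(\det(V^\dagger)_{11}+O(1/y_0)\big)+O(e^{-Ty_0/N}).
$$

The bracket is bounded away from zero. By (14) and (11), $|\det X_{11}|\le Ce^{-p\tau g}$. Lemma 3 with $\Psi=|\det M_{11}|$ gives $\Omega^2T\ge E\ge(p-o(1))T$. ∎

### C. Synthesis of the Controls

We prove Proposition 2, starting with a qubit transfer and $P=|0\rangle\langle0|$. Step 3 is the Shinnar–Le Roux factorization [16]. Step 2 produces the factor $\chi$.

*Step 1: periodization.* The function $F=1-f$ is integrable, since $F\le\log(1/f)$. Its Fourier transform is continuous and vanishes outside $(-T,T)$. By Bernstein's inequality, $F'$ is integrable.

For an integer $M$, put $\Delta=T/M$ and $w=e^{ix\Delta}$. Then $F_M(x)=\sum_kF(x+2\pi k/\Delta)$ is a trigonometric polynomial in $w$ of degree less than $M$. On $|x|\le\pi/\Delta$, the difference $F_M-F$ tends to zero uniformly and in $L^1$, because the tails of $\int(|F|+|F'|)$ do.

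Put $f_M=1-\rho_MF_M$, where $\rho_M\uparrow1$ sufficiently slowly. Then $0<f_M\le1$ and $f_M\to f$ pointwise, and

$$
\limsup_{M\to\infty}\mathcal B_M\le\mathcal B(f),\qquad\mathcal B_M=\int_{-\pi/\Delta}^{\pi/\Delta}\log\frac1{f_M}\,dx .
$$

By the Fejér–Riesz theorem, $f_M=|a(w)|^2$, where $\deg a<M$ and $a$ has no zeros in the closed unit disc. We can take

$$
a_0:=a(0)=\exp\big(-\Delta\mathcal B_M/(4\pi)\big)\longrightarrow1 .
$$

*Step 2: a matrix polynomial.* Write $q^\#(w)=w^M\overline{q(1/\bar w)}$, so that $a^\#(0)=0$. Let $A,B\in SU(2)$ have first columns $\psi_{\rm IN}$ and $\psi_{\rm OUT}$. Let $(d_+,c_+)$ and $(d_-,c_-)$ be the first columns of $B^\dagger PA$ and $B^\dagger QA$. Then

$$
B^\dagger PA=\begin{bmatrix}d_+&-\bar c_-\\c_+&\bar d_-\end{bmatrix}
$$

has rank one and Frobenius norm one. Conjugating the problem by $\sigma_x$ and reflecting $x$ if necessary, we may assume $|d_+|\ge|d_-|$. Since $|d_+|^2-|d_-|^2=\langle S\rangle_{\rm IN}+\langle S\rangle_{\rm OUT}$,

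$$
\chi=|c_+|^2+|c_-|^2+2|d_-|^2 .
$$

Define the polynomials $c=c_+a+c_-a^\#$ and $\tilde d=d_+a+d_-a^\#$. On the unit circle, $|c|^2+|\tilde d|^2=|a|^2\le1$. Thus $|c|^2\le f_M$ and $1-|c|^2\ge|\tilde d/a|^2$.

Let $d$ be the Fejér–Riesz factor of $1-|c|^2$ with no zeros in the open disc, or $d=0$ if $|c|\equiv1$. The function $\tilde d/a$ is analytic in the disc and equals $d_+$ at $0$. Jensen's inequality gives $|d(0)|\ge|d_+|$. If $d_+\ne0$, choose the phase of $d$ so that $d(0)/d_+>0$. Put

$$
\mathcal X(w)=B\begin{bmatrix}d&-c^\#\\c&d^\#\end{bmatrix}A^\dagger .
$$

This polynomial is unitary on the circle, has determinant $w^M$, and has transfer error $|c|^2$.

We have $c(0)=a_0c_+$ and $c^\#(0)=a_0\bar c_-$. Since $\det\mathcal X(0)=0$, it follows that $|d(0)d^\#(0)|=a_0^2|d_+d_-|$. With this product fixed, $|d(0)|^2+|d^\#(0)|^2$ increases with $|d(0)|$ on the range $|d(0)|\ge|d_+|$. The arithmetic–geometric mean inequality then gives

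$$
\|\mathcal X(0)\|_F^2\ge|d_+|^2+a_0^2\big(|c_+|^2+|c_-|^2\big)+a_0^4|d_-|^2\ge a_0^{2\chi}. \tag{15}
$$

Also $\|\mathcal X(0)\|_F\le1$, because $\mathcal X(0)$ is a contraction of rank one. So the sum and the product of $|d(0)|^2,|d^\#(0)|^2$ converge to those of $|d_+|^2,|d_-|^2$. Since $|d(0)|\ge|d_+|$, we get $d(0)\to d_+$. The determinant condition gives $d^\#(0)\to\bar d_-$ when $d_+\ne0$, and both limits are zero otherwise. Hence $\mathcal X(0)\to P$.

*Step 3: factorization.* Let $D=\operatorname{diag}(1,w)$. Choose $K_0=e^{-i\theta_0\cdot\sigma/2}$, with $\theta_0$ in the transverse plane and $|\theta_0|\le\pi$, such that $\mathcal X(0)K_0^\dagger|1\rangle=0$. Then $\mathcal XK_0^\dagger D^{-1}$ is a polynomial that is unitary on the circle and has determinant $w^{M-1}$.

After $M$ such steps, the remainder has determinant $1$. Its adjoint on the circle is then also a polynomial, so it is a constant $K_M\in SU(2)$. Thus

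$$
\mathcal X=K_MDK_{M-1}\cdots K_1DK_0,\qquad\mathcal X(0)=K_MPK_0\prod_{k=1}^{M-1}\cos\frac{|\theta_k|}2 .
$$

From $\mathcal X(0)\to P$ we get $K_0\to I$, and then $K_M\to I$. From (15) and $\cos^2t\le e^{-t^2}$ on $[0,\pi/2]$,

$$
\frac1\Delta\sum_{k=1}^{M-1}|\theta_k|^2\le\frac{2\chi}\pi\,\mathcal B_M. \tag{16}
$$

*Step 4: the limit.* Let $H_M=\theta_k\cdot\sigma/(2\Delta)$ on the $k$-th time step for $1\le k<M$, and let $H_M=0$ on the last step. Its energy is the left side of (16).

For fixed real $x$, its propagator differs from $e^{-ixT/2}K_M^\dagger\mathcal X K_0^\dagger$ by at most $C|x|\Delta\sum_{k=1}^{M-1}|\theta_k|$, by the usual splitting estimate. This tends to zero by (16) and the Cauchy–Schwarz inequality.

A subsequence of $H_M$ converges weakly in $L^2$ to a transverse $H$ with $E\le2\chi\mathcal B(f)/\pi$. The propagators are equicontinuous in time, and every uniform limit solves the integral equation for $H$. Hence $\varepsilon=\lim|c|^2\le f$. For the transfer $|0\rangle\to|1\rangle$ we have $|c|=|a|$, so $\varepsilon=f$.

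*Step 5: qubit gates.* We use the symmetric construction of [22]. Up to a global phase and conjugation by a diagonal unitary, every qubit gate is $V=(m\cdot\sigma)\sigma_y$ for a real unit vector $m$ with $|m_z|=|V_{01}|$.

Apply Steps 1–4, with duration $\tau=T/2$, to the transfer from the Bloch vector $(0,1,0)$ to $m$. Its cost factor is $1-|m_z|/2=\chi$. Call its final propagator $U_1$ and its error $\varepsilon_1\le f$.

The transposed, time-reversed Hamiltonian is transverse and has the same energy. Its propagator is $U_1^{\mathsf T}=\sigma_yU_1^\dagger\sigma_y$. Running it first gives

$$
U=U_1U_1^{\mathsf T}=(U_1\sigma_yU_1^\dagger)\,\sigma_y,\qquad\tfrac12\operatorname{Tr}V^\dagger U=1-2\varepsilon_1 .
$$

So $\varepsilon\le4f$ and $E\le4\chi\mathcal B(f)/\pi$.

*Step 6: drift and higher dimensions.* Let $K(t)$ be a smooth path of unitaries commuting with $S$, with $K(0)=I$. Then $K(t)U(t,x)$ solves (1) for a Hamiltonian of the same energy. We may therefore multiply the target by any unitary commuting with $S$, which does not change $\chi$. For $N=2$, the choice $K(t)=e^{-i\gamma St}$ inserts any constant drift $\gamma S$.

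A transfer in $\mathbb C^N$ now reduces to a qubit transfer in a plane that contains $\psi_{\rm IN}$ and meets both eigenspaces of $S$.

For a gate, the CS decomposition and conjugation by a block-diagonal unitary reduce $V$ to a direct sum of $p$ qubit gates with off-diagonal moduli $\nu_j$. Run Step 5 in each block. The energies add to at most $4\chi\mathcal B(f)/\pi$. The normalized trace is $1-2\bar\varepsilon$, where $\bar\varepsilon\le f$ is the mean of the transfer errors. Hence $\varepsilon\le4f$. ∎

### D. Nearly Optimal Error Profiles

We prove Proposition 3 by the standard device of replacing a Riesz measure with point masses. Let $m=\omega$ if $\delta=0$, and $m=0$ otherwise. The function $h_1=h-m\log|z|$ has Riesz measure $\rho(t)\,dt$ on $\mathbb R$, where $\rho=\operatorname{Re}\Theta'/\pi$. Thus

$$
h_1(z)=c_0+\int_0^\infty\log\Big|\frac{t^2-z^2}{t^2+1}\Big|\,\rho(t)\,dt . \tag{17}
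$$

Indeed, $h_1$ minus the integral is harmonic and even, with at most linear growth in mean, so it is constant.

Assume for now that $\tau m$ is an even integer. Let $t_k$ be the jump points of $\lfloor\frac\tau2\int_0^t\rho\rfloor$, and put

$$
\Gamma(z)=\prod_k\frac{t_k^2-z^2}{t_k^2+1}.
$$

For $|y|\ge1/\tau$, the rational function in (17) has modulus between $cy^2/(1+|z|)^2$ and $1+|z|^2$. Its modulus is monotone in $t$ on a bounded number of intervals. The two counting functions differ by at most one. Integration by parts therefore gives

$$
2\log|\Gamma(z)|=\tau\big(h_1(z)-c_0\big)+O\big(\log\tau+\log(2+|z|)\big)\qquad(|y|\ge1/\tau).
$$

Since $|\Gamma(z)|\le\Gamma(i|z|)$, the type of $\Gamma$ is at most $\tau/2$. Define

$$
q(z)=e^{\tau c_0}z^{\tau m}\,\Gamma(z+i/\tau)\,\Gamma(z-i/\tau).
$$

This function is even, has type at most $\tau$, and is nonnegative on $\mathbb R$. The gradient of $h_1$ has at worst inverse square-root singularities, so $h_1(x+i/\tau)-h_1(x)=O(\tau^{-1/2})$ uniformly in $x$. Hence

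$$
q(x)=\exp\Big(\tau h(x)+O\big(\sqrt\tau+\log(2+|x|)\big)\Big).
$$

Put $\ell=\lceil\tau^{3/4}\rceil$ and $b=\kappa+2$, and define

$$
k(t)=t\,q(t)\Big(\frac{\sin(t/b)}{t/b}\Big)^{2\ell},\qquad f(x)=\frac{\int_0^xk(t)\,dt}{\int_0^\infty k(t)\,dt}.
$$

On $[0,b]$ we have $k(t)=t\,e^{\tau h(t)+O(\ell)}$. For $t\ge b$ we have $k(t)\le e^{C\sqrt\tau}t^C(b/t)^{2\ell}$. Since $h=0$ on $[\kappa,b]$, the logarithm of the denominator is $O(\ell)$.

The function $f$ is even and entire, has type at most $\tau+2\ell/b$, and increases from $0$ to $1$ on $[0,\infty)$. If $\delta>0$, then $f\le e^{-\tau R+O(\ell)}$ on $[-\delta,\delta]$. If $\delta=0$, it vanishes at $0$ to order $\tau\omega+2$.

It remains to bound $\mathcal B(f)$. Take $x_0$ to be a large constant.

- For $0<x\le b$, integrate $k$ over $[(1-1/\tau)x,x]$. As $h$ is nondecreasing, $f(x)\ge x^2\exp\big(\tau h((1-1/\tau)x)-C\ell\big)$.
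- For $b\le x\le x_0$, we have $f(x)\ge f(b)\ge e^{-C\ell}$.
- For $x\ge x_0$, the tail bound on $k$ gives $1-f(x)\le x^{-2}$.

By (5), these bounds give $\mathcal B(f)\le\pi\omega^2\tau/2+O(\ell)$.

Finally, run the construction with a parameter $\tau'=\tau-O(\tau^{3/4})$, chosen so that $\tau'm$ is an even integer and the resulting type is at most $\tau$. This proves Proposition 3. ∎
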